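\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\begin{document}
\title{Linear-Size Graph Sparsification in Deterministic Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spectral sparsifier of a graph is a sparse reweighted subgraph with almost the same Laplacian. Lai, Xie and Xu proposed a greedy algorithm that, for fixed accuracy, selects $O(n)$ of the $m$ edges of an $n$-vertex graph in $O(m+n^2)$ time. Their guarantee needs assumptions on the spectrum of the graph and on the final residual. We give an algorithm that needs neither. For all fixed $\epsilon,\gamma>0$, it deterministically computes a $(1\pm\epsilon)$-spectral sparsifier with $O(n)$ edges of any weighted graph in $O(m+n^{1+\gamma})$ time. Both size and time are thus optimal up to constant factors whenever $m\ge n^{1+\gamma}$. For positive subset selection from $m$ arbitrary vectors in $\R^n$, we deterministically find $O(n/\epsilon^2)$ vectors in $\widetilde O(mn^{\omega-1}+n^\omega/\epsilon^3)$ time, where $\omega$ is an exponent of matrix multiplication.
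\end{abstract}
\maketitle

\section{Introduction}
The purpose of graph sparsification is to replace a graph by a much sparser one that can stand in for it in computations. Let $G=(V,E,w)$ be a simple undirected graph with $n$ vertices, $m$ edges and positive weights. For an edge $e=(x,y)$ put $b_e=\mathbf e_x-\mathbf e_y$. The Laplacian of $G$ is $L_G=\sum_e w_eb_eb_e^\top$. A subgraph $H$ with new positive weights is an \emph{$\epsilon$-sparsifier} of $G$ if
\[
(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G .
\]
More generally, let $v_1,\dots,v_m\in\R^n$ and $B=\sum_iv_iv_i^\top$. The \emph{positive subset selection} problem asks for $s\in\R^m_+$ with few nonzero entries such that
\begin{equation}\label{subset}
(1-\epsilon)B\preceq\sum_is_iv_iv_i^\top\preceq(1+\epsilon)B .
\end{equation}
Batson, Spielman and Srivastava \cite{BSS} proved that $O(n/\epsilon^2)$ edges or vectors suffice. We study how fast sparsifiers of linear size can be found without randomness.

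\subsection{Related work}
Spielman and Teng \cite{ST} introduced spectral sparsifiers. Randomized algorithms find them in nearly linear time, with $O(n\log n/\epsilon^2)$ edges \cite{SS} and even with $O(n/\epsilon^2)$ edges \cite{LS17,JRT,Vau}. Koutis, Levin and Peng \cite{KLP} reached randomized $O(m)$ time for sufficiently dense unweighted graphs.

Deterministic algorithms have been much slower. That of \cite{BSS} takes $O(mn^3/\epsilon^2)$ time. It was accelerated in \cite{Zou,SXZ}, but a term of order $n^{\omega+1}$ remained; see also \cite{LWZ}. Chuzhoy et al.\ \cite{CGL} need only $m^{1+o(1)}$ time, but their approximation factor is $n^{o(1)}$.

The greedy algorithm of Lai, Xie and Xu \cite{LXX} selects $\lceil n/\epsilon^2\rceil$ edges in $O(m+n^2/\epsilon^2)$ time. They show that its output is an $O(\epsilon)$-sparsifier provided that
\[
\Tr(L_G)/\lambda_{k+1}=O\big(\sqrt{n(n-k)}\big)\quad\text{and}\quad\|R\|^2=O\big(\|R\|_F^2/(n-k)\big),
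\]
where $\lambda_{k+1}$ is the first nonzero eigenvalue of $L_G$ and $R$ is the final residual. The closest unconditional result is due to Li and Vaughn \cite{LV}. For polynomially bounded weights they obtain $n\epsilon^{-2}\log^{24+o(1)}n$ edges in $m^{1+o(1)}+\widetilde O(n^2\epsilon^{-9/2})$ time. Table~\ref{tab} compares these bounds.

\begin{table}[ht]
\caption{Deterministic graph sparsification for fixed $\epsilon$ and $\gamma$.}\label{tab}
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
Algorithm&Edges&Approximation&Time\\\hline
\cite{BSS}&$O(n)$&$1\pm\epsilon$&$O(mn^3)$\\
\cite{CGL}&$\widetilde O(n)$&$n^{o(1)}$&$m^{1+o(1)}$\\
\cite{LXX}&$O(n)$&$1\pm O(\epsilon)$, conditional&$O(m+n^2)$\\
\cite{LV}&$n\log^{24+o(1)}n$&$1\pm\epsilon$&$m^{1+o(1)}+\widetilde O(n^2)$\\
Theorem~\ref{main}&$O(n)$&$1\pm\epsilon$&$O(m+n^{1+\gamma})$\\\hline
\end{tabular}
\end{table}

\subsection{Motivation and contribution}
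The goal set in \cite{LXX} is a deterministic algorithm whose time is linear in the number of edges. Our main result reaches it for every graph with at least $n^{1+\gamma}$ edges.

\begin{theorem}\label{main}
For every $\gamma>0$ there are a constant $c$ and a deterministic algorithm that, given any weighted graph and any $\epsilon\in(0,1/2]$, computes an $\epsilon$-sparsifier with $O(n/\epsilon^c)$ edges in $O(m/\epsilon^c+n^{1+\gamma})$ time.
\end{theorem}

No logarithmic or $n^{o(1)}$ factor multiplies $m$. This is best possible, because an edge that is never read may have a dominating weight. For subset selection, \cite{LXX} uses $O(mn^2/\epsilon^2)$ time and needs assumptions on the vectors. We improve this result too.

\begin{theorem}\label{vectors}
For any $v_1,\dots,v_m\in\R^n$ and $\epsilon\in(0,1/2]$, a vector $s\ge0$ satisfying \eqref{subset} with $O(\operatorname{rank}(B)/\epsilon^2)$ nonzero entries can be found deterministically in $\widetilde O(mn^{\omega-1}+n^\omega/\epsilon^3)$ time.
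\end{theorem}

The exponent $c$ in Theorem~\ref{main} is large and depends on $\gamma$. We do not obtain the size $O(n/\epsilon^2)$, with an absolute constant, in linear time. We do obtain it in almost quadratic time, which removes the logarithmic factors from the size bound of \cite{LV}.

\begin{corollary}\label{optimal}
For graphs with polynomially bounded weight ratio, an $\epsilon$-sparsifier with $O(n/\epsilon^2)$ edges can be found deterministically in $n^{2+o(1)}\epsilon^{-O(1)}$ time.
\end{corollary}

Our algorithms are greedy, but they choose signs rather than edges. Call $\sigma\in\{0,\pm1\}^m$ an \emph{$\eta$-balanced signing} if
\[
-\eta B\preceq\sum_i\sigma_iv_iv_i^\top\preceq\eta B ,
\]
where $v_e=\sqrt{w_e}\,b_e$ in the case of a graph. A \emph{round} finds such a signing, negates it if it has more entries $+1$ than $-1$, and multiplies the $i$th weight by $1+\sigma_i$. This deletes at least half of the signed items and changes $B$ by a factor $1\pm\eta$. If the errors of all rounds sum to at most $\epsilon/4$, the total error is at most $\epsilon/2$. This is the scheme of Reis and Rothvoss \cite{RR}.

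The main new step reduces the balance of a dense graph to scalar inequalities for polynomials in $\sigma$. These polynomials have bounded degree and total size $O(m)$, so one greedy pass satisfies all the inequalities. The step uses no expander decomposition, effective resistances or linear solver. It repeatedly replaces stars by expanders on their leaves, an idea taken from the derandomized square of Rozenman and Vadhan \cite{RV}. The same reduction then handles sparse graphs, one matching at a time.

\subsection{Notation and organization}
We write $\|\cdot\|$ for the Euclidean and operator norms, and logarithms have base $2$. The symbol $\widetilde O$ hides powers of $\log(mn)$. We fix any $\omega>2$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. We use the Schur test: a matrix with absolute row sums at most $a$ and absolute column sums at most $b$ has norm at most $\sqrt{ab}$.

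Time counts operations on $O(\log n)$-bit words and, as in \cite{LXX}, arithmetic operations on reals, including comparisons and square roots. Edge weights are floating-point numbers with $O(\log n)$-bit exponents, and the exponent and leading bits can be read in constant time. In particular, Theorem~\ref{main} allows exponentially large weight ratios.

Section~\ref{sec2} treats subset selection. Section~\ref{sec3} gives the linear-time signing algorithm, and Section~\ref{sec4} applies it to graphs of small degree. Section~\ref{sec5} deals with weights and proves Theorem~\ref{main} and Corollary~\ref{optimal}.

\section{The greedy algorithm for isotropic subsets}\label{sec2}
Suppose that $\sum_iv_iv_i^\top=I$ on a space of dimension at most $n$. Let $0<\eta\le1/32$ and $m\ge224n/\eta^2$, and put $u_i=v_i/\sqrt\eta$ and $p=\lceil\log(7n)\rceil$. For the current signing define
\[
X_\pm=I+\sum_{i:\sigma_i\ne0}(32\eta\pm\sigma_i)u_iu_i^\top,\qquad R_\pm=X_\pm^{-1},\qquad Y_\pm=I+R_\pm/p,
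\]
\[
\Omega=\sum_\pm(R_\pm+R_\pm^2),\qquad \ell_i=u_i^\top\Omega u_i,\qquad g_i^\pm=u_i^\top R_\pm Y_\pm^{p-1}R_\pm u_i .
\]
Our potential is $\Phi=\Tr Y_+^p+\Tr Y_-^p$. It is a polynomial version of the potential of Lee and Sun \cite{LS17}, and the rank-one estimate below follows \cite{LS15}. Barriers that move along the inspected vectors appear, with random choices, in \cite{CMP} and \cite[Section 3.2]{Vau}.

\begin{algo}[Greedy signing of vectors]\label{alg1}
Start with $\sigma=0$. Repeat the following \emph{sweep} until at least $m/2$ entries are nonzero. For each $i$ with $\sigma_i=0$, in turn:
\begin{enumerate}
\item Compute estimates $\tilde\ell_i,\tilde g_i^\pm$ of the current $\ell_i,g_i^\pm$, with error at most $1/(2m)$.
\item If $\tilde\ell_i>\eta$, skip $i$. Otherwise set $\sigma_i=1$ if $\tilde g_i^+\ge\tilde g_i^-$, and $\sigma_i=-1$ if not.
\end{enumerate}
\end{algo}

\subsection{Computational complexity}
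Lemma~\ref{potential} below shows that $X_\pm$ stay positive definite, so the algorithm is well defined.

\begin{theorem}\label{sweep}
One sweep can be performed, with exact values, in $\widetilde O(mn^{\omega-1})$ time.
\end{theorem}
\begin{proof}
Work over the ring $\R[z]/(z^{p+1})$, where $(X_\pm-zI)^{-1}=\sum_{j=0}^pz^jR_\pm^{j+1}$. Products and inverses of $b\times b$ matrices over this ring cost $O(p^2b^\omega)$. Split the unsigned vectors into $O(m/n)$ consecutive blocks of at most $n$ vectors. On reaching a block, with matrix $U$, form $H=U^\top(X_\pm-zI)^{-1}U$ for both signs.

We process the block recursively from these two matrices. For a single vector they contain all $u_i^\top R_\pm^ju_i$ with $1\le j\le p+1$, and these numbers determine $\ell_i$ and $g_i^\pm$. Otherwise split the block into halves and process the first half using $H_{11}$. This adds $U_1CU_1^\top$ to $X_\pm$, with $C$ diagonal. By the Woodbury identity, the matrix for the second half is
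\[
H_{22}-H_{21}C(I+H_{11}C)^{-1}H_{12}.
\]
The inverse exists, because at $z=0$ the determinant of $I+H_{11}C$ is the ratio of the new and old determinants of $X_\pm$. The cost satisfies $T(b)=2T(b/2)+O(p^2b^\omega)$. Hence a block costs $O(p^2n^\omega)$, including the final update of $X_\pm$.
\end{proof}

\subsection{Convergence of Algorithm \ref{alg1}}
\begin{theorem}\label{conv1}
Algorithm~\ref{alg1} returns a $33\eta$-balanced signing after $O(p/\eta)$ sweeps. If $m\ge48p^2n/\eta^2$, one sweep suffices.
\end{theorem}

We first bound the potential.

\begin{lemma}\label{potential}
At all times $\Phi\le7n$, $\|Y_\pm\|\le2$, $\Tr\Omega\le28n$ and $\frac1{2p}I\preceq X_\pm\preceq66I$.
\end{lemma}
\begin{proof}
Suppose that $i$ receives a sign, so that $\ell_i\le2\eta$. Fix one of the two matrices and omit subscripts. Put $\kappa=32\eta\pm\sigma_i$, $a=u^\top Ru$ and $b=\|Ru\|^2$. Then $|\kappa|\le2$ and $a+b\le2\eta$. Hence $X+\kappa uu^\top\succ0$, and its inverse is
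\begin{equation}\label{SM}
R'=R+tRuu^\top R,\qquad t=-\frac{\kappa}{1+\kappa a}\le-\kappa+8a,\qquad|t|\le4 .
\end{equation}
Let $y=Y^{-1/2}Ru$, so that $\|y\|^2\le b$ and $Y'=Y^{1/2}(I+\frac tpyy^\top)Y^{1/2}$. Since $|t|b\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$, we have $(I+\frac tpyy^\top)^p\preceq I+(t+t^2b)yy^\top$. The Lieb--Thirring inequality \cite{LT} states that $\Tr(Y^{1/2}FY^{1/2})^p\le\Tr(Y^pF^p)$ for $Y,F\succeq0$. It gives
\[
\Tr(Y')^p-\Tr Y^p\le(t+t^2b)g_i^\pm\le\big(-\kappa+16(a+b)\big)g_i^\pm\le\mp\sigma_ig_i^\pm .
\]
So $\Phi$ grows by at most $-\sigma_i(g_i^+-g_i^-)\le1/m$. Initially $\Phi\le2en$, and therefore always $\Phi\le7n$.

It follows that $\|Y_\pm\|\le2$ and $\|R_\pm\|\le2p$. The bound on $\Tr\Omega$ follows from $x+x^2\le4(1+x/p)^p$ for $x\ge0$. Finally, $X_++X_-\preceq2I+64\eta\sum_iu_iu_i^\top=66I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv1}]
Multiplying $X_\pm\succ0$ by $\eta$ gives $\mp\sum_i\sigma_iv_iv_i^\top\preceq33\eta I$.

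Consider a sweep that assigns $h$ signs. By \eqref{SM}, each assignment changes $R_\pm$ by at most $4b$ in trace norm, and $R_\pm^2$ by at most $16pb$. The two values of $b$ sum to at most $2\eta$, so $\Omega$ changes by at most $40p\eta$. Let $\Omega^*$ be the value of $\Omega$ at the start of the sweep plus the matrix absolute values of all these changes. Then $\Omega\preceq\Omega^*$ throughout the sweep, and $\Tr\Omega^*\le28n+40p\eta h$.

Each skipped index has $u_i^\top\Omega^*u_i\ge\eta/2$, while $\sum_iu_i^\top\Omega^*u_i=\Tr\Omega^*/\eta$. So at most
\[
56n/\eta^2+80ph/\eta\le m/4+80ph/\eta
\]
indices are skipped. Every sweep but the last skips more than $m/2$ indices, and hence has $h\ge m\eta/(320p)$. This proves the first claim. For the second, $\Omega\preceq12p^2I$ shows in the same way that at most $24p^2n/\eta^2$ indices are skipped.
\end{proof}

\subsection{Subset selection for a general matrix $B$}
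Consider the matrix with rows $v_i^\top$. Both \eqref{subset} and balance depend only on its column space. We may therefore keep a maximal set of independent columns, found in $O(mn^{\omega-1})$ time when $m\ge n$ \cite{IMH}. Then we factor $B=FF^\top$ by block Cholesky factorization and replace $v_i$ by $F^{-1}v_i$, within the same time. Thus Theorems~\ref{sweep} and~\ref{conv1} apply to every $B$.

\begin{proof}[Proof of Theorem \ref{vectors}]
We may assume that $n=\operatorname{rank}B$. Let $C$ be a large absolute constant. While the number $m_j$ of surviving vectors exceeds $C^2n/\epsilon^2$, perform a round with Algorithm~\ref{alg1} and
\[
\eta_j=\max\Big\{15\sqrt{n/m_j},\ \frac{\epsilon}{C\log m}\Big\}.
\]
Since $m_{j+1}\le3m_j/4$, we have $\sum_j33\eta_j=O(\epsilon/C)\le\epsilon/4$. A round needs more than one sweep only if $m_j=\widetilde O(n/\epsilon^2)$, and then it needs $\widetilde O(1/\epsilon)$ sweeps. Theorem~\ref{sweep} gives the running time.
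\end{proof}

\section{The greedy algorithm for dense graphs}\label{sec3}
We now regard $\sigma_1,\sigma_2,\dots$ as variables. A \emph{term} is a triple $(x,y,\tau)$, where $x,y$ are vertices. Its coefficient $\tau$ is either zero or, up to sign, a product of variables in which the variable of largest index occurs exactly once. That variable is the \emph{owner} of the term. For a list $\cL$ of terms, with repetitions allowed, and a real function $f$ on the vertices, put
\[
Q_\cL(f)=\sum_{(x,y,\tau)\in\cL}\tau\,(f_x-f_y)^2,\qquad\cE_\cL(f)=\sum_{(x,y,\tau)\in\cL}(f_x-f_y)^2 .
\]
An unweighted multigraph gives the list of all $(x,y,\sigma_e)$ with $e=(x,y)$. For this list, $\eta$-balance means $|Q_\cL|\le\eta\cE_\cL$.

\begin{theorem}\label{star}
For every integer $r\ge1$ there is $a=a(r)\ge1$ with the following property. Let $0<\eta\le1/2$, $\Gamma=\eta^{-a}$ and $K_0\ge1$. Suppose that we are given $h$ lists on $\nu\le N$ vertices, with $t\le N$ terms in total. Suppose that all coefficients have the form $\pm\sigma_e$, and that each variable occurs at most $K_0$ times in each list. Then either of the following can be found deterministically in $O(\Gamma(t+h\nu N^{1/r}))$ time:
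\begin{enumerate}
\item[(a)] values $\sigma_e\in\{\pm1\}$ such that, for all the given lists and all $f$,
\[
|Q_\cL(f)|\le\eta\,\cE_\cL(f)+\Gamma K_0N^{2/r}\|f\|^2;
\]
\item[(b)] values $\sigma_e\in\{0,\pm1\}$, at most $\Gamma K_0h\nu N^{2/r}$ of them zero, such that $|Q_\cL(f)|\le\eta\,\cE_\cL(f)$ for all the given lists and all $f$.
\end{enumerate}
\end{theorem}

\subsection{The algorithm}
Constants in this section may depend on $r$. Put
\[
q=\lceil N^{1/r}\rceil,\qquad\delta_0=\eta,\qquad\delta_{j+1}=\delta_j^2/36,\qquad\delta=\delta_r ,
\]
and label the vertices by distinct strings of $r$ digits in base $q$.

For every perfect square $s$, the Margulis--Gabber--Galil graph is an explicit $8$-regular multigraph on $s$ vertices with second eigenvalue at most $5\sqrt2$ \cite[Theorem 8.2]{HLW}. Add $8I$ to its adjacency matrix and take a power of order $\log(1/\delta)$. This gives a symmetric nonnegative integer matrix $A$ with row sums $d=\delta^{-O(1)}$, where $d$ does not depend on $s$. The matrices $M=A/d$ and $J=\mathbf 1\mathbf 1^\top/s$ satisfy
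\begin{equation}\label{exp}
0\preceq M\preceq I,\qquad\|M-J\|\le\delta .
\end{equation}
Set $K=(8d^3)^rK_0$, and let $s$ be the least perfect square with $s\ge2rKq/\delta^2$.

\begin{algo}[Greedy signing by stars]\label{alg2}
The given lists have level $0$. For $j=0,\dots,r-1$, apply Steps 1 and 2 to every list of level $j$. Then perform Steps 3 and 4.
\begin{enumerate}
\item \emph{Form stars.} For each vertex $x$ and digit $i$ in turn, take the unused terms that have one end $x$ and whose other end has $(j+1)$st digit $i$. Form as many disjoint groups of $s$ of them as possible. Each group is a \emph{star} with center $x$. Terms that are never used are \emph{left over}.

\item \emph{Form two child lists, of level $j+1$.} Write the terms of a star as $(x,x_i,\tau_i)$, $1\le i\le s$. Let $A'=dI$ for the first child and $A'=A$ for the second. For each star and each $(i_0,i_1,i_2,i_3)$, give the child $A_{i_0i_1}A'_{i_1i_2}A_{i_2i_3}$ copies of the four terms
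\[
(x_{i_1},x_{i_3},\rho),\quad(x_{i_0},x_{i_2},\rho),\quad(x_{i_1},x_{i_2},-\rho),\quad(x_{i_0},x_{i_3},-\rho).
\]
In the first child $\rho=\tau_{i_1}$. In the second, $\rho=0$ if $\tau_{i_1}$ and $\tau_{i_2}$ have the same owner, and $\rho=\tau_{i_1}\tau_{i_2}$ otherwise.

\item \emph{Freeze.} In case (b), freeze the owners of all leftover terms. In case (a), freeze nothing.

\item \emph{Choose signs.} Process the variables by increasing index. For a star $S$ of any level, let $P_S$ be the sum of its coefficients whose owners have been processed. Let $n_S$ be the number of its terms whose owners have not. Give a frozen variable the value $0$. Give any other variable the sign that minimizes the new value of
\[
\Psi=\sum_S\big(P_S^2+2rKn_S\big)^r .
\]
\end{enumerate}
\end{algo}

In a product of two coefficients with different owners, the later owner occurs exactly once. Thus the children are again lists of terms.

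\subsection{Computational complexity}
\begin{lemma}\label{count}
There are at most $N$ stars, and a variable owns at most $K$ terms in any list. Algorithm~\ref{alg2} takes $\eta^{-O(1)}(t+h\nu N^{1/r})$ time.
\end{lemma}
\begin{proof}
A star contributes $4d^3s$ terms to each child, so level $j$ has at most $(8d^3)^jt$ terms. The number of stars is therefore at most $(8d^3)^rt/s\le N$. A term of a child inherits its owner from position $i_1$ or $i_2$. A given parent term occupies one of these positions for at most $8d^3$ terms of the child. This gives the bound $K$.

Step 1 places each term in at most two of $\nu q$ buckets and scans each bucket once, and there are $O(h)$ lists. Step 2 enumerates walks in an explicit graph, at cost $d^{O(1)}s$ per star. Every coefficient has at most $2^r$ factors. In Step 4 a variable affects only the stars in which it owns a term, so it is processed in time proportional to the number of terms it owns.
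\end{proof}

\subsection{Convergence analysis}
The greedy step controls one scalar for each star.

\begin{lemma}\label{scalar}
At termination, $|\sum_{i=1}^s\tau_i|\le\delta s$ for every star.
\end{lemma}
\begin{proof}
Suppose that the current variable $\sigma_e$ owns $k\le K$ terms of $S$. Then $n_S$ drops by $k$, and $P_S$ becomes $P_S+\sigma_eb$, where $b$ is already determined and $b^2\le Kk$. If the variable is frozen, $\Psi$ does not increase. Otherwise average over the two signs. Since $\binom{2r}{2i}\le\binom ri(2r)^i$, we have $\mathbb E(P_S+\sigma_eb)^{2r}\le(P_S^2+2rb^2)^r$. Minkowski's inequality now gives
\[
\Big(\mathbb E\big[(P_S+\sigma_eb)^2+2rK(n_S-k)\big]^r\Big)^{1/r}\le P_S^2+2rb^2+2rK(n_S-k)\le P_S^2+2rKn_S .
\]
So $\Psi$ never increases. At the end $P_S^{2r}\le N(2rKs)^r$, and hence $P_S^2\le2rKqs\le\delta^2s^2$.
\end{proof}

The next lemma transfers balance from the children to the parent. Let $Q_\cL^*$ be the part of $Q_\cL$ that comes from terms in stars.

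\begin{lemma}\label{step}
Let $\cL$ have level $j<r$, and fix $f$ and $\theta\ge0$. If both children satisfy $|Q(f)|\le\delta_{j+1}\cE(f)+\theta$, then
\[
|Q_\cL^*(f)|\le\delta_j\cE_\cL(f)+3\theta/\delta_j .
\]
\end{lemma}
\begin{proof}
For one star write $f_{x_i}-f_x=u+z_i$ with $\sum_iz_i=0$, and let $T=\operatorname{diag}(\tau)$. The star contributes $su^2+\|z\|^2$ to $\cE_\cL(f)$, and it contributes
\begin{equation}\label{split}
u^2\langle\tau,\mathbf 1\rangle+2u\langle\tau,z\rangle+z^\top Tz
\end{equation}
to $Q_\cL^*(f)$. Let $U=\sum su^2$ and $Z=\sum\|z\|^2$. Here and below, sums without limits run over the stars of $\cL$.

Put $y=(I-M)z$. By \eqref{exp}, $\|y\|\le\|z\|$ and $\|y-z\|\le\delta\|z\|$. Let $M'$ be obtained from $M$ by setting to zero all entries whose row and column have the same owner. Then $M-M'$ is a direct sum of principal submatrices of $M$ of order at most $K$, each of norm at most $K/s+\delta\le2\delta$. Hence $\|M'-J\|\le3\delta$. Since $\|T\|\le1$ and $\langle\tau,z\rangle^2/s=z^\top TJTz$, we obtain
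\begin{equation}\label{approx}
|z^\top Tz-y^\top Ty|\le2\delta\|z\|^2,\qquad\big|\langle\tau,z\rangle^2/s-y^\top TM'Ty\big|\le5\delta\|z\|^2 .
\end{equation}

The four terms in Step 2 contribute $2\rho(z_{i_1}-z_{i_0})(z_{i_2}-z_{i_3})$ to $Q(f)$. Summing over $i_0$ and $i_3$ first, we see that the star contributes $2d^3y^\top Ty$ to $Q(f)$ for the first child, and $2d^3y^\top TM'Ty$ for the second. Each of the four indices takes each value with total multiplicity $d^3$. As $(z_i-z_{i'})^2\le2z_i^2+2z_{i'}^2$, each child has $\cE(f)\le16d^3Z$. The hypothesis, \eqref{approx} and $\delta\le\delta_{j+1}$ therefore give
\[
\Big|\sum z^\top Tz\Big|\le10\delta_{j+1}Z+\theta,\qquad\sum\langle\tau,z\rangle^2/s\le13\delta_{j+1}Z+\theta .
\]
In \eqref{split}, use Lemma~\ref{scalar} and the inequality $2|u\langle\tau,z\rangle|\le\frac{\delta_j}2su^2+\frac2{\delta_j}\langle\tau,z\rangle^2/s$. This yields
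\[
|Q^*_\cL(f)|\le\Big(\delta+\frac{\delta_j}2\Big)U+\frac{36\delta_{j+1}}{\delta_j}Z+\frac{3\theta}{\delta_j}\le\delta_j(U+Z)+\frac{3\theta}{\delta_j},
\]
and $U+Z\le\cE_\cL(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{star}]
The two ends of a term of level $j$ agree in their first $j$ digits. Indeed, if this holds at level $j$, then the leaves $x_i$ of a star agree in their first $j+1$ digits. So all terms of level $r$ are loops, and $Q=0$ at that level.

In a list of level below $r$, each vertex is an end of fewer than $qs$ leftover terms. In case (a) these terms contribute at most $2qs\|f\|^2$ in absolute value. Downward induction with Lemma~\ref{step} gives, at level $0$,
\[
|Q_\cL(f)|\le\eta\,\cE_\cL(f)+2qsr(3/\delta)^r\|f\|^2 .
\]
In case (b) all leftover coefficients vanish, so the induction runs with $\theta=0$. At most $2^rh\nu qs$ variables are frozen. Since $qs\le\eta^{-O(1)}K_0N^{2/r}$, both claims hold for a large enough $a$. Lemma~\ref{count} gives the running time.
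\end{proof}

\section{The greedy algorithm for graphs of small degree}\label{sec4}
Theorem~\ref{star}(b) is useful only while the average degree is a power of $n$. In this section we go down to constant degree. Let $C_0\ge2$ be the absolute constant of Lemma~\ref{weights} below.

\begin{theorem}\label{small}
For every $\gamma>0$ there are $\beta>0$ and $m_0$ with the following property. Let $\bar G$ be an unweighted loopless multigraph with $m\ge m_0$ edges, maximum degree at most $\Delta$, and at most $C_0m/\Delta$ vertices. Suppose that $\Delta$ is the fourth power of an integer and that
\[
0<\eta\le1/(16C_0),\qquad\eta^{-1/\beta}\le\Delta\le m^{\beta/8}.
\]
Then an $O(\eta)$-balanced signing of $\bar G$ with at least $m/4$ nonzero entries can be found deterministically in $O(m^{1+\gamma})$ time.
\end{theorem}

We remove small dense subgraphs and sign them with Algorithm~\ref{alg1}. In what remains, short random walks spread out. This dichotomy is in the spirit of Arora, Barak and Steurer \cite{ABS}. The following lemma lets us exploit the spreading.

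\subsection{Signing flat vectors}
\begin{lemma}\label{flat}
For every $\alpha\in(0,1/100]$ there is $\beta\in(0,\alpha/8]$ such that the following holds for large $N$. Let at most $N$ vectors $p_e\in\R^N$ be given, each with at most $T\le N$ nonzero entries. Suppose that
\[
\|p_e\|_1\le1,\qquad\|p_e\|_\infty\le N^{-\alpha},\qquad\sum_e|p_e(x)|\le1\quad\text{for all }x .
\]
Then signs $\sigma_e=\pm1$ with $\|\sum_e\sigma_ep_ep_e^\top\|\le10N^{-\beta}$ can be found deterministically in $O(N^{1+2\alpha}T^2)$ time.
\end{lemma}
\begin{proof}
Let $\mu=N^{-\alpha}$ and $b=\lceil N^{\alpha/2}\rceil$. We first split the coordinates into $b$ classes by a pessimistic estimator \cite{Rag}. Assign the coordinates one at a time, always minimizing
\[
\sum_e\sum_{i=1}^b\ \prod_{x\text{ in class }i}\Big(1+\frac{|p_e(x)|}\mu\Big)\prod_{x\text{ unassigned}}\Big(1+\frac{|p_e(x)|}{b\mu}\Big).
\]
The average over the $b$ choices equals the old value, so the sum stays below $Nb\exp(1/(b\mu))$. As $2^y\le1+y$ on $[0,1]$, every $p_e$ has $\ell_1$-mass at most $\mu\log(Nb)+1.45/b\le2/b$ in every class. This step takes $O(NTb)$ time.

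Next round all entries toward zero to multiples of $1/R$, where $R=Tb$. By the Schur test, the matrix with rows $p_e^\top$ has norm at most $1$ before and after rounding, and it moves by at most $\sqrt{T/R}$. So every signed sum changes by at most $2N^{-\alpha/4}$. From now on $p_e$ denotes the rounded vector.

Take two copies $x,x'$ of each coordinate as vertices. For each ordered pair $(i,j)$ of classes, form a list $\cL_{ij}$ as follows. For all $e$, all $x$ in class $i$ and all $y$ in class $j$, it contains $R^2|p_e(x)p_e(y)|$ copies of
\[
\big(x,\ y',\ \operatorname{sgn}(p_e(x)p_e(y))\,\sigma_e\big).
\]
There are at most $NR^2\le N^4$ terms in total. In each list a variable occurs at most $K_0=4R^2/b^2$ times. A vertex occurs at most $2R^2/b$ times, so $\cE_{\cL_{ij}}(F)\le(4R^2/b)\|F\|^2$.

Let $r=\lceil64/\alpha\rceil$ and $\beta=\alpha/(8a(r))$. Apply Theorem~\ref{star}(a) with $\eta=N^{-\beta}$ and with $N^4$ in place of $N$. Then $\Gamma=N^{\alpha/8}$, the time is $O(N^{1+2\alpha}T^2)$, and
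\[
|Q_{\cL_{ij}}(F)|\le R^2\chi\|F\|^2,\qquad\chi=4N^{-\beta}/b+4N^{\alpha/4}/b^2 .
\]
Let $H_{ij}$ be the $(i,j)$ block of $H=\sum_e\sigma_ep_ep_e^\top$. Then
\[
4R^2f^\top H_{ij}g=Q_{\cL_{ij}}(f,-g)-Q_{\cL_{ij}}(f,g).
\]
Taking unit vectors $f,g$ gives $\|H_{ij}\|\le\chi$. Hence $\|H\|\le b\chi\le8N^{-\beta}$, and adding the rounding error completes the proof.
\end{proof}

\subsection{Convergence analysis}
We use the following case of \cite[Corollary 2.5]{LiS}, which extends \cite{CGL} to weighted graphs. For fixed $\alpha>0$, the vertices of a multigraph with $m$ edges can be partitioned deterministically, in $O(m^{1+\alpha})$ time, so that at most $m/4$ edges join different parts and every part induces a graph of conductance at least $(\log m)^{-O_\alpha(1)}$. By Cheeger's inequality, for any $f$ we can then subtract a constant on each part to obtain $\tilde f$ with
\begin{equation}\label{cheeger}
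\|\tilde f\|^2\le(\log m)^{O_\alpha(1)}f^\top L_{\bar G}f .
\end{equation}

\begin{proof}[Proof of Theorem \ref{small}]
Let $\alpha\le1/100$ be a small multiple of $\gamma$, and take $\beta\le1/800$ from Lemma~\ref{flat}. Put $C_1=4C_0$, $\theta=\Delta^{3/4}$ and $\lambda=\eta\Delta$. Let $k$ be the least integer with $\Delta^k\ge m^{5\alpha}$. The hypotheses imply
\begin{equation}\label{param}
\Delta^{k+2}\le m^{6\alpha},\quad\eta^{-4k}\le m^{\beta/4},\quad\sqrt\Delta\ge448/\eta^2,\quad\lambda^2\ge10\Delta,\quad\lambda\ge1/\eta .
\end{equation}
In particular, a ball of radius $k+1$ has at most $m^{6\alpha}$ vertices.

\emph{Step 1: decomposition.} Compute the partition above and discard the edges between parts. Discarded edges get the value $0$. Next visit the vertices in turn. At each vertex take the subgraph induced by its current ball of radius $k+1$. Find the largest subgraph of it with minimum degree at least $\sqrt\Delta$, and remove the edges of this \emph{core}. A core with $n'$ vertices has at least $224n'/\eta^2$ edges. By Section~\ref{sec2}, in $m^{O(\alpha)}$ time we find a $33\eta$-balanced signing of the core in which at least half of its edges are signed.

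Finally, repeatedly discard vertices of degree below $\Delta/C_1$ together with their edges. This loses at most $m/4$ edges. Let $X$ be the remaining graph, with adjacency matrix $A$, degree matrix $D$ and Laplacian $L$. At least $m/2$ edges lie in $X$ or in the cores.

No ball of radius $k+1$ in $X$ contains a subgraph of minimum degree at least $\sqrt\Delta$. Its edges can therefore be oriented with out-degrees at most $\sqrt\Delta$. By the Schur test, its adjacency matrix has norm at most $2\theta$. The symmetric nonnegative matrix $S=(\theta I+A)/(2\Delta)$ has row sums at most $1$. Walks of length at most $k+1$ stay in the ball around their first vertex, so
\begin{equation}\label{spread}
(S^j)_{xy}\le\Big(\frac{3\theta}{2\Delta}\Big)^j\le\Delta^{-k/5}\le m^{-\alpha}\qquad(j=k,k+1).
\end{equation}

\emph{Step 2: signing one matching at a time.} Greedily split the edges of $X$ into at most $2\Delta$ matchings, and treat them in order. Let $Z=\sum\sigma_eb_eb_e^\top$ be the sum over the edges of $X$ signed so far. From the next matching discard the edges that have an end $x$ with $|Z_{xx}|=\theta$. As $\theta$ is an integer, this keeps $|Z|\le2\Delta S$ entrywise. With $W=D^{-1}A$, define
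\[
P_1=\Big(\frac Z{2\Delta}\Big)^k,\qquad P_2=\Big(\frac W{2C_1}\Big)^k,\qquad P_3=\frac Z{2\Delta}P_2 .
\]
Entrywise, $|P_1|,|P_2|\le S^k$ and $|P_3|\le S^{k+1}$. For the remaining edges of the matching, consider $p_e=\frac16[P_1\ P_2\ P_3]^\top b_e$. These edges are disjoint, so by \eqref{spread} the vectors satisfy the hypotheses of Lemma~\ref{flat} with $N=m$ and $T=O(m^{6\alpha})$. We obtain signs for which the matrix $Y=\sum_e\sigma_eb_eb_e^\top$ of this matching satisfies
\begin{equation}\label{PYP}
\|P_i^\top YP_j\|\le\xi:=360m^{-\beta}\qquad(1\le i,j\le3).
\end{equation}
Negate all the new signs if necessary, so that $\sum_xZ_{xx}Y_{xx}\le0$. Then add $Y$ to $Z$.

By this last choice, $\sum_xZ_{xx}^2\le2|E(X)|$ at the end. A diagonal entry that reaches $\pm\theta$ never changes again. Hence at most $2|E(X)|\Delta/\theta^2\le|E(X)|/2$ edges are discarded in this step. In total at least $m/4$ edges of $\bar G$ are signed. The whole computation takes $m^{1+O(\alpha)}=O(m^{1+\gamma})$ time.

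\emph{Step 3: the norm of $Z$.} Suppose that $\|Z\|\le\zeta$ before a matching is added, where $\zeta\ge3\lambda$. Let $\Pi$ project onto the eigenvectors of $Z$ whose eigenvalues exceed $\lambda$ in absolute value. By \eqref{PYP} and \eqref{param}, for large $m$,
\[
\|\Pi Y\Pi\|\le(2/\eta)^{2k}\xi\le360m^{-3\beta/4}\le1/\lambda .
\]
Write $x=x_1+x_2$ with $x_1=\Pi x$. Since $\|Y\|\le2$,
\begin{align*}
|x^\top(Z+Y)x|&\le(\zeta+1/\lambda)\|x_1\|^2+4\|x_1\|\|x_2\|+(\lambda+2)\|x_2\|^2\\
&\le(\zeta+5/\lambda)\|x_1\|^2+(2\lambda+2)\|x_2\|^2\le(\zeta+5/\lambda)\|x\|^2 .
\end{align*}
So the final matrix satisfies $\|Z\|\le3\lambda+10\Delta/\lambda\le4\lambda$.

\emph{Step 4: relative error.} The matrix $W$ is self-adjoint for the inner product given by $D$. Write $f=u+g$, where $g$ is the component of $f$ on the eigenvalues of $W$ above $1/2$. Then
\[
f^\top Lf=u^\top Lu+g^\top Lg,\qquad u^\top Lu\ge\frac{\Delta}{2C_1}\|u\|^2 .
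\]
Moreover $g=P_2g'$ for some $g'$ with $\|g'\|^2\le C_1(4C_1)^{2k}\|f\|^2\le C_1m^{\beta/4}\|f\|^2$. Summing \eqref{PYP} over the matchings gives $|g^\top Zg|\le2\Delta\xi\|g'\|^2$.

Adding a matching changes $Z^2$ by $Y^2+ZY+YZ$. Here $Y^2$ is twice the Laplacian of the newly signed edges, and $P_2^\top ZYP_2=2\Delta P_3^\top YP_2$. Therefore the final matrix satisfies
\[
\|Zg\|^2\le2g^\top Lg+8\Delta^2\xi\|g'\|^2 .
\]
Note that $\Delta^2\xi\|g'\|^2=O(m^{-\beta/2})\|f\|^2$. Using Step 3 and $2|u^\top Zg|\le\lambda\|u\|^2+\|Zg\|^2/\lambda$, we conclude that
\[
|f^\top Zf|\le5\lambda\|u\|^2+\frac{\|Zg\|^2}{\lambda}+|g^\top Zg|\le10C_1\eta\,f^\top Lf+O(m^{-\beta/2})\|f\|^2 .
\]
Every edge of $X$ lies inside one part, so replacing $f$ by $\tilde f$ changes neither quadratic form. By \eqref{cheeger} and $\eta\ge m^{-\beta/8}$, the last term is then at most $\eta f^\top L_{\bar G}f$ for large $m$. Adding the errors of the edge-disjoint cores proves the theorem.
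\end{proof}

\section{Spectral sparsification}\label{sec5}
\subsection{Removing the weights}
Contracting heavy edges to handle different weight scales goes back to \cite{BK,ST}. The following version loses no logarithmic factor in the size.

\begin{lemma}\label{weights}
There is an absolute constant $C_0\ge2$ with the following property. Let all weights of $G$ be integer powers of $2$. Let $0<\eta\le1/2$, and let $\Delta\ge1$ be an integer with $m\ge n\Delta^2/\eta^2$. In $O(m+n\log n)$ time one can construct an unweighted loopless multigraph $\bar G$ on the same edge set, with maximum degree at most $\Delta$ and at most $C_0m/\Delta$ vertices, such that every $\eta$-balanced signing of $\bar G$ is $5\eta$-balanced for $G$. More generally, every $\eta'$-balanced signing of $\bar G$ is $3(\eta+\eta')$-balanced for $G$.
\end{lemma}
\begin{proof}
Let $T$ be a maximum-weight spanning forest, and put $\kappa=\eta^2/(64\Delta)$ and $\Lambda=64mn/\eta^2$. For each weight $w$ occurring in $G$, form a forest $T_w$ from $T$ by deleting the edges lighter than $w$ and contracting those of weight at least $\Lambda w$. Give each remaining edge $t$ the length $\ell_t=\sqrt{w/w_t}$. For fixed $t$, these lengths sum over all $w$ to at most $\sum_{j\ge0}2^{-j/2}<7/2$.

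Both ends of an edge of weight $w$ lie in one component of $T_w$. In each component take a tour that traverses every edge twice. The \emph{position} of a node is the length travelled before its first visit. Call a component \emph{small} if its tour has length at most $\kappa$ and it contains the ends of at most $\Delta$ edges of weight $w$.

Orient the edges of $G$ arbitrarily. In a component that is not small, list the tails of the edges of weight $w$ by position. Split this list according to $\lfloor\text{position}/\kappa\rfloor$, and split each piece into as few consecutive runs of at most $\Delta$ tails as possible. Do the same with the heads. Each run becomes a vertex of $\bar G$, and each edge joins the run of its tail to the run of its head. Pool the edges from all small components, for all $w$. Place them on new pairs of vertices, in as few bundles of at most $\Delta$ parallel edges as possible.

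A component that is not small, with $m'$ edges of weight $w$ and tour length $\ell'$, gives at most
\[
2(m'/\Delta+\ell'/\kappa+1)\le4(m'/\Delta+\ell'/\kappa)
\]
runs. All tours together have length at most $7n$. So $\bar G$ has $O(m/\Delta+n/\kappa)=O(m/\Delta)$ vertices.

Given $f$, put $a_e=\sqrt{w_e}\,b_e^\top f$. Define $F$ on a run of weight $w$ as $\sqrt w$ times the value of $f$ at the first member of the run, and put $F=0$ on the bundles. Let $\bar a_e$ be the difference of $F$ across $e$ in $\bar G$. Suppose that the nodes containing $x$ and $x'$ are joined by a stretch $I$ of a tour of $T_w$, of length at most $\kappa$. The path from $x$ to $x'$ in $T$ uses only edges of $I$ and contracted edges. By Cauchy--Schwarz,
\[
w(f_x-f_{x'})^2\le2\kappa\sum_{t\in I}\ell_ta_t^2+\frac{2n}\Lambda\|a\|^2 .
\]
For an edge of a small component, apply this with the whole tour. For any other edge, $(a_e-\bar a_e)^2$ is at most twice the sum of this bound for its two runs. The stretches of different tail runs share no step of the tour, and the same holds for heads. So, for each $w$, an edge $t$ is counted with total multiplicity at most $8\Delta$. Summing over $w$ gives
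\[
\|a-\bar a\|^2\le(56\Delta\kappa+8mn/\Lambda)\|a\|^2=\eta^2\|a\|^2 .
\]
If $\sigma$ is $\eta'$-balanced for $\bar G$, it follows that
\[
\Big|\sum_e\sigma_ea_e^2\Big|\le\eta'\|\bar a\|^2+\|a-\bar a\|(\|a\|+\|\bar a\|)\le\Big(\frac94\eta'+\frac52\eta\Big)\|a\|^2 .
\]

For the running time, radix sort the exponents in $O(m)$ time and run Kruskal's algorithm. At each union relabel the smaller component, so that a query costs $O(1)$ and all unions cost $O(n\log n)$. A second such structure maintains the contracted nodes as $w$ decreases. Each edge of $T$ belongs to $O(\log\Lambda)=O(\log n)$ forests $T_w$. We visit only the nodes that meet an edge of $T_w$ or an edge of weight $w$, and we order the tails and heads by attaching them to these nodes and walking the tours.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem \ref{main}]
It suffices to take $\gamma\le1$ and to prove the bound with $4\gamma$ in place of $\gamma$. Let $C$ be a large constant and $\gamma_0\le\gamma$ a small positive one, both depending only on $\gamma$. If $n$ is bounded or $\epsilon<n^{-\gamma_0}$, return $G$; this is allowed when $c\ge1/\gamma_0$. Otherwise every accuracy $\eta_j$ below is at least $n^{-2\gamma_0}$.

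Round each weight down to its leading $\lceil\log(8/\epsilon)\rceil$ bits, with relative error at most $\epsilon/4$. Split the edges by mantissa into $O(1/\epsilon)$ graphs. After scaling, each of them has weights that are powers of $2$, and rounds preserve this property. It is enough to find an $\epsilon/2$-sparsifier of each graph. Fix one, and let $m_j$ be its number of edges before round $j\ge1$. We will have $m_{j+1}\le7m_j/8$.

\emph{Dense rounds.} While $m_j\ge n^{1+\gamma}$, put $\eta_j=\epsilon/(Cj^2)$ and $\Delta=\lceil n^{\gamma/4}\rceil$. For small $\gamma_0$, Lemma~\ref{weights} applies. Apply Theorem~\ref{star}(b) to the list of $\bar G$, with $h=K_0=1$, $N=n^2$ and $r=\lceil64/\gamma\rceil$. The number of zeros is at most
\[
\eta_j^{-a}C_0m_jn^{\gamma/16-\gamma/4}\le m_j/2 ,
\]
again for small $\gamma_0$. The round has error at most $5\eta_j$ and takes $O(\eta_j^{-a}m_j)$ time. So all dense rounds together take time
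\[
O\Big(\sum_{j\ge1}(7/8)^{j-1}(Cj^2/\epsilon)^am_1\Big)=O(m_1/\epsilon^a).
\]

\emph{Sparse rounds.} Afterwards, continue while $m_j>n/\epsilon^{c'}$. Put $\eta_j=\epsilon/(C\log^2(m_j/n))$. With $\beta$ from Theorem~\ref{small}, let $\Delta$ be the least fourth power that is at least $\eta_j^{-1/\beta}$. We choose the constant $c'$ so large that
\[
x\ge256\big(C\log^2x/\epsilon\big)^{2+2/\beta}\qquad\text{whenever }x\ge\epsilon^{-c'}.
\]
This is possible because such an $x$ satisfies $x\ge2^{c'}$ and $1/\epsilon\le x^{1/c'}$. Then $m_j\ge n\Delta^2/\eta_j^2$. Also $\Delta\le16n^{2\gamma_0/\beta}\le m_j^{\beta/8}$ for small $\gamma_0$. Lemma~\ref{weights} and Theorem~\ref{small} give a round with error $O(\eta_j)$ that deletes at least $m_j/8$ edges. These rounds take $O(n^{(1+\gamma)^2})=O(n^{1+3\gamma})$ time in total.

In the sparse rounds $\log(m_j/n)$ is at least $1$ and drops by at least $\log(8/7)$ each time. Hence the errors of the rounds of both kinds sum to $O(\epsilon/C)\le\epsilon/4$. Summing over the $O(1/\epsilon)=O(n^\gamma)$ edge-disjoint graphs gives $O(n/\epsilon^{c'+1})$ edges and $O(m/\epsilon^a+n^{1+4\gamma})$ time.
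\end{proof}

For the corollary we use the deterministic Laplacian solver of \cite[Corollary 6.9]{CGL}. For a graph with $m$ edges and polynomially bounded weights, it computes $L^\dagger b$ with relative error $\xi$ in the norm $(x^\top Lx)^{1/2}$ in $m^{1+o(1)}\log(1/\xi)$ time.

\begin{proof}[Proof of Corollary \ref{optimal}]
We may assume that $\epsilon\ge n^{-1/2}$, since otherwise $G$ itself is sparse enough. Theorem~\ref{main} with $\gamma=1$ and accuracy $\epsilon/3$ leaves at most $m'=n\epsilon^{-O(1)}$ edges, where we may take $n\le m'\le n^2$. Now run the rounds from the proof of Theorem~\ref{vectors}, with accuracy $\epsilon/3$. The weight ratio stays polynomial, because there are $O(\log n)$ rounds in all. The sweeps make $\widetilde O(m'/\epsilon)$ inspections, so it suffices to perform one inspection in $m'n^{o(1)}$ time.

Let $L$ be the Laplacian at the start of the round, and equip its range with the inner product $x^\top Ly$. In this space the vectors $\sqrt{w_e}L^\dagger b_e$ are isotropic. Moreover $X_\pm=L^\dagger\widehat X_\pm$, where
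\[
\widehat X_\pm=L+\eta^{-1}\sum_{e:\sigma_e\ne0}(32\eta\pm\sigma_e)w_eb_eb_e^\top
\]
has $O(m')$ nonzero entries. Thus one call to the solver computes $u_e$, or applies $X_\pm$, with relative error $n^{-C}$ for any chosen constant $C$.

By Lemma~\ref{potential}, $\|I-X_\pm/66\|\le1-1/(132p)$. So $O(Cp\log n)$ terms of the series $R_\pm=\frac1{66}\sum_j(I-X_\pm/66)^j$ apply $R_\pm$, with error at most $n^{1-C}$ times the norm of the input for large $n$. The numbers $\ell_e$ and $g_e^\pm$ need $O(p)$ such applications. Since $\|Y_\pm\|\le2$ and $\|u_e\|^2\le1/\eta$, the errors are magnified by at most $3^p(p/\eta)^{O(1)}=n^{O(1)}$. A large $C$ therefore gives the accuracy required by Algorithm~\ref{alg1}, with polylogarithmically many calls to the solver.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABS} S. Arora, B. Barak and D. Steurer, Subexponential algorithms for unique games and related problems, \emph{J. ACM} 62 (2015).
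\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012).
\bibitem{BK} A. Bencz\'ur and D. Karger, Approximating $s$-$t$ minimum cuts in $\widetilde O(n^2)$ time, STOC 1996.
\bibitem{CGL} J. Chuzhoy, Y. Gao, J. Li, D. Nanongkai, R. Peng and T. Saranurak, A deterministic algorithm for balanced cut with applications to dynamic connectivity, flows, and beyond, FOCS 2020, arXiv:1910.08025.
\bibitem{CMP} M. Cohen, C. Musco and J. Pachocki, Online row sampling, APPROX 2016.
\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, \emph{Bull. Amer. Math. Soc.} 43 (2006).
\bibitem{IMH} O. Ibarra, S. Moran and R. Hui, A generalization of the fast LUP matrix decomposition algorithm and applications, \emph{J. Algorithms} 3 (1982).
\bibitem{JRT} A. Jambulapati, V. Reis and K. Tian, Linear-sized sparsifiers via near-linear time discrepancy theory, SODA 2024, arXiv:2305.08434.
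\bibitem{KLP} I. Koutis, A. Levin and R. Peng, Faster spectral sparsification and numerical algorithms for SDD matrices, \emph{ACM Trans. Algorithms} 12 (2016).
\bibitem{LXX} M.-J. Lai, J. Xie and Z. Xu, Graph sparsification by universal greedy algorithms, arXiv:2007.07161.
\bibitem{LWZ} L. C. Lau, R. Wang and H. Zhou, Spectral sparsification by deterministic discrepancy walk, arXiv:2408.06146.
\bibitem{LS15} Y. T. Lee and H. Sun, Constructing linear-sized spectral sparsification in almost-linear time, FOCS 2015, arXiv:1508.03261.
\bibitem{LS17} Y. T. Lee and H. Sun, An SDP-based algorithm for linear-sized spectral sparsification, STOC 2017, arXiv:1702.08415.
\bibitem{LiS} J. Li and T. Saranurak, Deterministic weighted expander decomposition in almost-linear time, arXiv:2106.01567.
\bibitem{LV} J. Li and T. Vaughn, Deterministic spectral sparsification in almost-linear time for dense graphs, arXiv:2608.13910.
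\bibitem{LT} E. Lieb and W. Thirring, Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities, in \emph{Studies in Mathematical Physics}, Princeton, 1976.
\bibitem{Rag} P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, \emph{J. Comput. System Sci.} 37 (1988).
\bibitem{RR} V. Reis and T. Rothvoss, Linear size sparsifier and the geometry of the operator norm ball, SODA 2020.
\bibitem{RV} E. Rozenman and S. Vadhan, Derandomized squaring of graphs, RANDOM 2005.
\bibitem{SXZ} Z. Song, Z. Xu and L. Zhang, Speeding up sparsification using inner product search data structures, arXiv:2204.03209.
\bibitem{SS} D. Spielman and N. Srivastava, Graph sparsification by effective resistances, \emph{SIAM J. Comput.} 40 (2011).
\bibitem{ST} D. Spielman and S.-H. Teng, Spectral sparsification of graphs, \emph{SIAM J. Comput.} 40 (2011).
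\bibitem{Vau} T. Vaughn, Linear-size spectral sparsification by sign descent, arXiv:2611.27907.
\bibitem{Zou} A. Zouzias, A matrix hyperbolic cosine algorithm and applications, ICALP 2012.
\end{thebibliography}
\end{document}
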